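# A Tight Error Bound for Small-Batch Training with Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the test error of a model from its training run alone is a basic goal of learning theory. Suppose the loss is bounded and the updates of a run on $n$ i.i.d. examples carry $I$ nats. The standard bound on the generalization gap is then of order $\sqrt{I/n}$, and it cannot be improved for general algorithms. We determine the correct order when small batches are drawn by reshuffling the data in every epoch. Assume that the batch size is at most $n^{1/400}$, that each update depends only on the current batch and earlier updates, and that $I$ is at least the number of steps. For any number of epochs, the worst-case expected gap is
$$\Theta\big(\min\{1,\ I/(n\ln n)\}\big).$$
Thus, up to a constant, copying examples verbatim is the cheapest way to overfit. The constants are large, so the result is asymptotic. Its proof shows that the dependence among shuffled batches is almost entirely explained by their disjointness, which leaves little room for information about the sample. For independently sampled batches of any size and discrete updates, we also prove a high-probability bound with small explicit constants.

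## 1 Introduction

Deep networks can fit their training data almost perfectly, so the training error alone says little about the test error. One would like a guarantee that is computed from the training run, applies to the model as trained, and assumes little beyond i.i.d. data and a bounded loss.

The manuscript *A Tight Error Bound for Deep Learning via Distribution and Loss Complexity* (Anonymous), following Than & Phan (2025), proposes such a guarantee for every model. It uses the training losses in the cells of a partition. A model that memorizes its sample violates that bound (Section 5.1). The proof conditions on the trained model and then treats the examples as independent draws from their original laws. The question left open is how far training can distort those laws.

The usual answer counts information. If the updates carry $I$ nats, the expected gap between test and training error is at most
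$$\sqrt{I/(2n)} \tag{1}$$
(Russo & Zou, 2016; Xu & Raginsky, 2017; Pensia et al., 2018). This bound does not distinguish a learner that inspects the whole sample from one that sees a few examples at a time.

Exploiting that distinction is difficult under random reshuffling, the usual way of forming minibatches. From the second epoch on, batches overlap and are no longer independent given the updates. Leave-one-out stability also fails, because one epoch of short updates can compute an exact checksum of the sample.

We make three contributions:

- For reshuffled training with batch size at most $n^{1/400}$ and $T$ steps, we bound the expected gap by $O((I+T)/(n\ln n))$. For $I\ge T$ this is optimal up to a constant, until the gap reaches order one. No smoothness, added noise or small training error is needed.
- We prove an inequality for repeatedly shuffled samples with data-dependent weights. Its proof combines the monotonicity of total correlation under public discussion with the entropy proof of Brégman's theorem on permanents.
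- For independently sampled batches and discrete updates, we give an exactly computable bound that is linear in the code length of the run.

## 2 Related work

*Information and generalization:* Description-length, PAC-Bayes and mutual-information bounds all have the square-root form (1) for general bounded losses (McAllester, 1999; Dwork et al., 2015a; Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020). The rate $I/n$ is available with near-zero training error or a Bernstein condition (Grünwald et al., 2021). Barnes et al. (2022) and Sefidgaran et al. (2022) obtain gains from distributing the data, using averaging and structured losses. Stability analyses cover shuffled SGD under smoothness assumptions (Hardt et al., 2016). Privacy amplification by shuffling needs locally private updates (Feldman et al., 2021).

*Recent progress:* The closest result is due to Blanc (2023), building on Feldman & Steinke (2018). He shows that $T$ queries, each returning $r$ bits about an independent random batch of size $B$, reveal at most $4TB2^r/n$ nats about the sample. The dependence on $r$ is exponential, and the batches must be independent. Gastpar et al. (2024) and Feldman et al. (2026) study when the test error of an arbitrary known algorithm can be estimated from its training set. For general algorithms this requires a restriction on the domain.

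*Tools:* The proof borrows four ideas.

- Ghost samples in information bounds follow Steinke & Zakynthinou (2020).
- Public discussion cannot increase total correlation, a fact from secret-key agreement (Csiszár & Narayan, 2008).
- Revealing variables in random order comes from Radhakrishnan's (1997) proof of Brégman's theorem.
- Lemma B.1 adapts the density-restoring partition of Göös et al. (2017) to the spread measures used by Alweiss et al. (2021).

## 3 Error bounds

We present two bounds. The first concerns reshuffling and is the main result. The second concerns independent sampling and has explicit constants.

### 3.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $P$, with $n\ge3$, and let $\ell(h,z)\in[0,1]$. The expected loss, empirical loss and gap of a model $h$ are
$$F(P,h)=\mathbb E_{z\sim P}\,\ell(h,z),\qquad F(S,h)=\frac1n\sum_i\ell(h,z_i),\qquad G=F(P,h)-F(S,h).$$

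A *minibatch learner* runs for $T$ steps. At step $t$ it receives an ordered batch of $B$ examples and emits a message $y_t\sim Q_t(\cdot\mid y_{<t},\text{batch})$. The model $h$ is any measurable function of the *transcript* $\tau=(y_1,\dots,y_T)$. Everything may also depend on an independent seed, on which we condition. The learner is not told where in $S$ the examples are stored.

We consider two ways of forming batches.

- *Reshuffling:* $n=mB$ and $T=Em$. In each of $E$ epochs, a fresh uniform permutation of $S$ is cut into $m$ batches.
- *Independent sampling:* each batch consists of $B$ distinct positions chosen uniformly, independently of the other batches.

Fix reference kernels $\pi_t(\cdot\mid y_{<t})$ that do not see the data. The *information cost* is
$$I=\mathbb E\sum_t \mathrm{KL}\big(Q_t(\cdot\mid y_{<t},\text{batch})\,\big\|\,\pi_t(\cdot\mid y_{<t})\big).$$
For discrete messages, the *code length* of the run is $L=\sum_t\ln(1/\pi_t(y_t\mid y_{<t}))$, and $I\le\mathbb EL$.

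For example, $r$-bit messages with uniform $\pi_t$ give $L=Tr\ln2$. If $y_t$ is a gradient $g_t$ plus isotropic Gaussian noise of variance $\sigma^2$, a centered Gaussian reference gives $I=\sum_t\mathbb E\|g_t\|^2/(2\sigma^2)$.

*Notation:* $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. The letter $C$ denotes absolute constants.

### 3.2 Main results

The following theorem is proved in Appendix A.

**Theorem 3.1** (Reshuffling). *Consider any minibatch learner under reshuffling with $B\le n^{1/400}$ and any number of epochs. Then*
$$\mathbb E\,|F(P,h)-F(S,h)|\le C\,\frac{I+T}{n\ln n}. \tag{2}$$
*If the messages are discrete, then with probability at least $1-Cn^{-1/1000}$,*
$$|F(P,h)-F(S,h)|\le C\,\frac{L+T}{n\ln n}. \tag{3}$$

Three features of these bounds deserve comment.

- *Linear dependence on information.* The square root in (1) disappears at every level of training error.
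- *A higher threshold for overfitting.* The gap tends to zero whenever $I+T=o(n\ln n)$. A learner with access to the whole sample can have a constant gap with $n$ bits.
- *The role of batch size.* With $r\ge1$ bits per step, the bound is $O(Er/(B\ln n))$. Messages may be much longer than $\log_2 n$ bits.

*Proof sketch.* Hide $S$ in a slightly larger pool, and call the unused points ghosts. It suffices to show that the transcript cannot distinguish a typical ghost from a training point.

1. After each message, disclose a few members of the batch so that the rest of the batch is spread out. About $(I+T)/\ln n$ disclosures suffice.
2. In each epoch, an entropy identity bounds the information received by the batches and by the ghost set together.
3. The batches exhaust this bound merely by learning that they avoid one another and the ghosts. The ghost set is left with the direct effect of the disclosures and a negligible remainder. □

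Together with Proposition 5.1, the theorem determines the worst case.

**Corollary 1.** *Under reshuffling with $B\le n^{1/400}$, let $I\ge T$. The supremum of $\mathbb EG$ over distributions, losses in $[0,1]$ and learners of information cost at most $I$ is $\Theta(\min\{1,I/(n\ln n)\})$.*

The constants in Theorem 3.1 are too large for numerical use. Independent sampling permits a more direct argument.

**Theorem 3.2** (Computable bound). *Consider a minibatch learner with discrete messages under independent sampling, with any $B\le n$ and any $T$. Fix $\lambda,\delta\in(0,1)$ and put $\iota=\ln(8n/\delta)$. With probability at least $1-\delta$,*
$$F(P,h)\le F(S,h)+\frac{L+\iota}{n\ln(1/\lambda)}+\frac{4B\iota}{\lambda n}+2\sqrt{\frac{\iota}{n}}. \tag{4}$$

**Comparison with related bounds:**

- *Information bounds.* Under the conditions of Corollary 1, bound (2) improves on (1) by a factor of order $\sqrt{n/I}\,\ln n$ for $I\le n$. It improves on the zero-training-error rate $I/n$ by a factor of order $\ln n$.
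- *Subsampling bounds.* Blanc's theorem gives a gap of order $\sqrt{TB2^r}/n$ under independent sampling. This can be smaller than (4) for very short messages. After one pass over the data, it is vacuous once $r\ge\log_2n$.

## 4 An inequality for repeatedly shuffled samples

The main technical result concerns a deck of $N=n+k$ cards. A uniformly random set $K$ of $k$ cards is removed once. The other $n$ cards are shuffled and dealt in batches, $E$ times, to a minibatch learner.

**Theorem 4.1.** *Let $B\le n^{1/400}$ and $k=\lceil n^{1-15/400}\rceil$. Let $a_1,\dots,a_N\in[0,1]$ be functions of the transcript, and put*
$$\Delta=\frac1k\sum_{i\in K}a_i-\frac1n\sum_{i\notin K}a_i .$$
*For every random variable $\xi\in\{-1,0,1\}$, which may depend on the entire experiment,*
$$\mathbb E[\xi\Delta]\le\frac{800(I+T)}{n\ln n}+C\sqrt E\,n^{-3/800}. \tag{5}$$
*For discrete messages, the first term may be replaced by $\mathbb E[|\xi|\Gamma]$, where $\Gamma=800(L+2T)/(n\ln n)$.*

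*Remark 1.* Many cards must be hidden. If $k=1$ and each batch reports the sum of its cards modulo $N$, one epoch identifies the missing card.

*Remark 2.* Bounding $\mathsf I(K;\tau)$ would not suffice. Listing a fraction $\gamma$ of the deck reveals order $\gamma k$ nats about $K$. Pinsker's inequality then gives a bias of order $\sqrt\gamma$, whereas the true bias is of order $\gamma$. The proof must separate this part of the information from the rest.

## 5 Evaluation

We assess the bounds through explicit examples.

### 5.1 Error guarantees for trained models

**Some restriction on training is necessary:** Take $P$ uniform on $[0,1]$, a partition into 100 equal intervals, and a model with loss $\mathbf 1\{z\notin S\}$. All training losses vanish, and the test error is 1. In Theorem 3.1 of the manuscript cited in Section 1, choose $\gamma=2$ and $\delta_1=\delta_2=0.1$. Its hypotheses hold for large $n$, and its bound tends to $\sqrt{(\ln10)/50}<0.22$. That theorem is therefore false as stated.

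**A numerical instance of (4):** Take $n=10^9$, $B=64$, $\delta=0.05$ and 16 bits per step. An optimizer that sends one quantized directional derivative per step has this form.

| Steps | $L/n$ | Bound (1) on the expected gap | Bound (4) on the gap | $\lambda$ |
|---|---|---|---|---|
| $n/B$ | 0.173 | 0.294 | 0.032 | $2\cdot10^{-3}$ |
| $16n/B$ | 2.773 | above 1 | 0.365 | $3\cdot10^{-4}$ |

### 5.2 Tightness

**Proposition 5.1.**

*(i) Under either batch scheme, let $T\ge n/B$ and $I\ge\ln(4n)$. There are a distribution, a loss and a learner with $L\le I$ such that $\mathbb EG\ge\frac18\min\{1,I/(n\ln 4n)\}$.*

*(ii) For each integer $1\le d\le n$, there are a distribution, a loss and a learner that sees the whole sample and emits $d$ bits, such that $\mathbb EG\ge\frac14\sqrt{d/n}$.*

*Proof.* (i) Let $P$ be uniform on $[4n]$, and put $s=\min\{n,\lfloor I/\ln4n\rfloor\}$. The learner copies the first $s$ examples it receives and otherwise sends a constant. Its model has loss 0 on the copied values and 1 elsewhere.

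The copied values have $P$-mass at most $s/(4n)$. In expectation they cover at least a fraction $1-e^{-s/n}\ge s/(2n)$ of the sample. Hence $\mathbb EG\ge s/(4n)$.

(ii) Let $P$ be uniform on $[d]\times\{\pm1\}$, and report the majority label of each input. The 0–1 test error is $1/2$.

Let $W$ be the sum of the training labels at one input, and put $v=n/d\ge1$. Then $\mathbb EW^2=v$ and $\mathbb EW^4\le4v^2$. Hölder's inequality gives $\mathbb E|W|\ge\sqrt v/2$, and $\mathbb EG=d\,\mathbb E|W|/(2n)$. □

### 5.3 The role of the random schedule

One may ask whether (2) holds for every fixed schedule of overlapping batches. This would imply a circuit lower bound of the kind sought by Valiant (1977).

Let $n$ be a power of two. Consider the Boolean function that maps a list of $n$ elements of $[2n]$ to the indicator vector of their set. Suppose it has fan-in-two circuits of size $O(n\log n)$, which is linear in the input length, and depth $O(\log n)$.

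Valiant's depth reduction gives $O(n\log n/\log\log n)$ wires with the following property. Each of these wires, and each output, is determined by earlier such wires and at most $n^{1/400}$ input bits. Emitting the wires and outputs in order defines a learner with $T+L=o(n\ln n)$ that recovers the set of training points. For uniform $P$, its memorizing model has gap at least $1/2$. Extending (2) to all schedules would therefore rule out such circuits.

## 6 Conclusion

For reshuffled training with batch size at most $n^{1/400}$ and an information budget $I\ge T$, the worst-case gap has order $\min\{1,I/(n\ln n)\}$. Under independent sampling, a bound linear in the code length holds for every batch size, with explicit constants.

Three limitations remain. First, the exponent $1/400$ and the constants in Theorem 3.1 are not optimized. Our argument does not approach $B=n^{1-\varepsilon}$. Second, the cost counts all updates, so a short description of the final model does not suffice. The bounds suit low-bandwidth or noisy training, and are uninformative for full-precision gradient descent on large networks. Third, we do not treat learners that use the storage positions of their examples.

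## A Proofs

### A.1 For main theorems

*Proof of Theorem 3.1.* Draw $N$ points from $P$, choose $K$ independently, and let $S$ consist of the points outside $K$. Condition on the $N$ points and apply Theorem 4.1 with $a_i=\ell(h,z_i)$.

Unconditionally, the points in $K$ are independent of $(S,\tau)$. Hence $\mathbb E[\xi\Delta]=\mathbb E[\xi G]$ for every function $\xi$ of $(S,\tau)$. Also,
$$\sqrt E\,n^{-3/800}\le n^{-1/800}\,T/n,$$
because $T/n=E/B$. Taking $\xi=\operatorname{sign}G$ proves (2).

For discrete messages, take $\xi=\operatorname{sign}(G)\mathbf 1\{|G|>\Gamma\}$. This gives $\mathbb E(|G|-\Gamma)_+\le Cn^{-1/800}T/n$. By Markov's inequality,
$$\Pr\Big(|G|>\Gamma+\frac{T}{n\ln n}\Big)\le Cn^{-1/800}\ln n,$$
which implies (3). □

*Proof of Theorem 3.2.* Put $r=\lfloor2\sqrt{n\iota}\rfloor$ and
$$d(\tau)=\frac{L+\iota}{\ln(1/\lambda)}+\frac{4B\iota}\lambda .$$
We may assume $r+4B\iota/\lambda<n$, since otherwise (4) is trivial. We will run the same learner on samples of each size $N\in[n-r,n]$. Set $\beta=B/N$, $\gamma=\beta/(1-\beta)$ and $\alpha=\gamma/\lambda$. Then $\alpha\le1$ and $N\alpha\le2B/\lambda$.

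**Step 1: removing one example.** Fix a sample of size $N$. Let $J_t$ be the set of positions in batch $t$, and define $u_t(i)=\Pr(i\in J_t\mid y_{\le t})/\beta$.

Deleting example $i$ conditions each batch to avoid $i$. The likelihood ratio of the resulting transcript to the original one is therefore
$$\rho_i=\prod_t\big(1-\gamma(u_t(i)-1)\big).$$
Each $u_t(i)$ has conditional mean one given $y_{<t}$. So $W_i=\prod_t(1+\lambda(u_t(i)-1))$ has mean one.

Let $\phi(u)=u\ln u-u+1$ and $c=(1+\alpha)^2(1+1/\alpha)^\alpha$. With $f$ as in Lemma B.3, we have $\rho_iW_i^\alpha=\prod_tf(u_t(i))$. That lemma and $\gamma\le(1+\alpha)\beta$ give
$$(1-\rho_i)_+\le\frac{c\beta}{\ln(1/\lambda)}\sum_t\phi(u_t(i))+\alpha(\ln W_i)_+ . \tag{6}$$

The numbers $u_t(i)$ average to one over $i$. By Maclaurin's inequality, $\prod_{i\in J}u_t(i)$ has mean at most one for a uniform $B$-set $J$. The variational formula for relative entropy now gives
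$$\beta\sum_i\phi(u_t(i))=\mathbb E\Big[\sum_{i\in J_t}\ln u_t(i)\,\Big|\,y_{\le t}\Big]\le\mathrm{KL}\big(\mathrm{Law}(J_t\mid y_{\le t})\,\|\,\mathrm{uniform}\big)\le\ln\frac1{\Pr(y_t\mid y_{<t})}.$$

By Markov's inequality, the following both hold outside an event of probability $2e^{-\iota}$:
$$\ln\frac1{\Pr(\tau)}\le L+\iota,\qquad \frac1N\sum_iW_i\le e^\iota.$$
The function $(\ln w)_+$ has an increasing concave majorant equal to $w/e$ for $w\le e$ and to $\ln w$ for $w\ge e$. Hence the second inequality implies $\sum_i(\ln W_i)_+\le N\iota$.

Put $D=\sum_i(1-\rho_i)_+\le N$. Summing (6) gives $D/c\le(L+\iota)/\ln(1/\lambda)+N\alpha\iota$. Since $1+1/\alpha\le n$, we also have
$$D-D/c\le N\ln c\le N\alpha(2+\ln n)\le N\alpha\iota.$$
Thus $D\le d(\tau)$ with probability at least $1-2e^{-\iota}$.

**Step 2: iteration.** We remove examples one at a time, as in the moment argument of Dwork et al. (2015b). Write $g=1-\ell(h,\cdot)$, $\bar g=\int g\,dP$ and $X=\sum_{i\le N}(g(z_i)-\bar g)$. For $0\le j\le r$, let $p_j$ be the probability that $X>d(\tau)+j$ at sample size $N=n-r+j$.

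Suppose that $j\ge1$, $X>d(\tau)+j$ and $D\le d(\tau)$. Then $\sum_i\rho_ig(z_i)>N\bar g+j$. Moreover, the sum $X_{-i}$ that omits term $i$ exceeds $d(\tau)+j-1$. Therefore
$$p_j\le2e^{-\iota}+\sum_i\mathbb E\,\frac{\rho_i\,g(z_i)\,\mathbf 1\{X_{-i}>d(\tau)+j-1\}}{N\bar g+j}\le2e^{-\iota}+\frac{p_{j-1}}{1+j/n}.$$
In the last step, $\rho_i$ changes the law to that of a run without example $i$. Under this law $z_i$ is independent of the run, so $g(z_i)$ averages to $\bar g$.

Iterating, and using $\ln(1+v)\ge v\ln2$ on $[0,1]$, gives
$$p_r\le2re^{-\iota}+2^{-r(r+1)/(2n)}.$$
Since $r(r+1)\ge3n\iota$, this is at most $(2r+1)e^{-\iota}\le\delta$. At sample size $n$ we have $X=nG$, which proves (4). □

### A.2 Proof of Theorem 4.1

We may assume that $n$ exceeds an absolute constant. Put
$$x=n^{1/400},\qquad p=k/N,\qquad \kappa_0=x^{-12},\qquad\eta=x^{-19},\qquad\beta=\frac1{\eta m}.$$
Then $B\le x$ and $x^{-15}/2\le p\le2x^{-15}$. A random set $J$ is *$\theta$-spread* if $\Pr(D\subseteq J)\le\theta^{|D|}$ for every set $D$.

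**Step 0: an enlarged history.** For the analysis, we add disclosures to the transcript. The learner ignores them. Each step $u$ of this history discloses a set $A_u$. Define
$$q_u(J)=\Pr(A_u\cap J\ne\emptyset\mid\text{history before }u),\qquad q_u(i)=q_u(\{i\}).$$
At any time, $\kappa_i$ denotes the conditional probability that $i\in K$, and $\Lambda_i$ denotes the sum of $q_u(i)$ over all message steps so far. The steps are of two kinds.

- *Messages.* Given $K$, the earlier batches and the history, the $t$-th batch $J_t$ of an epoch is uniform among the undealt cards. Given the history alone, it is therefore $\beta_t$-spread, where $\beta_t=1/(m-t+1)$. Call the batch *early* if $\beta_t\le\beta$, and *late* otherwise. For an early batch, publish $y_t$ and the part given by Lemma B.1, with its set $A_t\subseteq J_t$. For a late batch, publish $y_t$ and put $A_t=\emptyset$.
- *Questions.* After each message, as long as some unasked card has $\kappa_i>\kappa_0$ or $\Lambda_i>1$, ask about the first such card. That is, publish whether $i\in K$, and put $A_u=\{i\}\cap K$.

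We pad with empty steps so that their number is fixed. After the last epoch we publish $\xi$.

In each epoch the late batches hold fewer than $\eta n$ cards, and $\sum_{t\text{ early}}\beta_t\le\ln(e/\eta)$. At the end of an epoch, every unasked card has $\kappa_i\le\kappa_0$ and $\Lambda_i\le1$.

**Step 1: an entropy budget.** Fix an epoch, with batches $\mathbf J=(J_1,\dots,J_m)$. Let $\mathcal F$ and $\mathcal F'$ be the histories at its start and end. Let $\mathcal F_t^-$ and $\mathcal F_t^+$ be the histories just before and after message $t$. Define
$$R=\sum_t\mathsf I(K;\mathcal F_t^+\mid\mathcal F_t^-).$$

Given the history, message step $t$ depends on $(\mathbf J,K)$ only through $J_t$, and answers depend only on $K$. Expand $\mathsf I(\mathbf J,K;\mathcal F'\mid\mathcal F)$ in two ways: step by step, and by separating $K$ from $\mathbf J$. The terms from questions cancel, leaving
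$$R=\sum_t\big[\mathsf H(J_t\mid\mathcal F_t^-)-\mathsf H(J_t\mid\mathcal F_t^+)\big]-\mathsf H(\mathbf J\mid K,\mathcal F)+\mathsf H(\mathbf J\mid K,\mathcal F').$$

Give the batches independent uniform marks in $[0,1]$. Let $O_t$ record all marks and the contents of the batches whose marks exceed that of batch $t$. The chain rule gives
$$\mathsf H(\mathbf J\mid K,\mathcal F')=\sum_t\mathsf H(J_t\mid K,\mathcal F',O_t).$$

Let $k'$ be the number of unasked ghosts at the start of the epoch. Then
$$\mathsf H(J_t\mid\mathcal F)\le B\,\mathbb E\ln(n+k')-\ln B!,\qquad \mathsf H(\mathbf J\mid K,\mathcal F)=\ln n!-m\ln B!.$$
Using $\ln n!\ge n\ln n-n$, we obtain
$$R+\sum_t\Xi_t\le n+\mathbb Ek', \tag{7}$$
where
$$\Xi_t=\mathsf I(J_t;\mathcal F_t^-\mid\mathcal F)+\mathsf I(J_t;\mathcal F',K,O_t\mid\mathcal F_t^+).$$

**Step 2: the batches exhaust the budget.** Let $\kappa(J)$ be the sum of $\kappa_i$ over the unasked members of $J$, evaluated at the end of the epoch. Summing Lemma B.2 over the batches gives
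$$\sum_t\Xi_t\ge\mathbb E\sum_t\sum_{u\ne t}\ln(1+q_u(J_t))+\mathbb E\sum_{t\text{ early}}\big(B-|A_t|+\kappa(J_t)\big)-Ckx^{-3}. \tag{8}$$
Here $u\ne t$ ranges over all steps of the epoch except message $t$. The error term uses
$$n\eta\ln(e/\eta)+nx^{-31}+kx^{-4}\ln(e/\eta)\le Ckx^{-3}.$$
We now bound the contributions to (8).

*Early messages.* For an early message $u$, the set $A_u$ is $\beta$-spread given the preceding history. Bonferroni's inequality and $\ln(1+v)\ge v-v^2/2$ give, for $|J|\le B$,
$$\ln(1+q_u(J))\ge\sum_{i\in J}q_u(i)-B^2\beta^2.$$
Card $i$ lies in a batch other than $J_u$ with conditional probability at least $1-\kappa_i-\beta$. So message $u$ contributes at least
$$\mathbb E|A_u|-\mathbb E\sum_i\kappa_iq_u(i)-B\beta-mB^2\beta^2,$$
with $\kappa_i$ evaluated just before $u$. Over the epoch, the last two terms total at most $2B^2/\eta^2\le2x^{40}$.

*Questions.* Given the preceding history, a question about $i$ contributes
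$$(1-\kappa_i)\ln(1+\kappa_i)\ge\kappa_i-2\kappa_i^2.$$
The terms $\kappa_i$ sum, in expectation, to the number of ghosts disclosed in the epoch.

*The second sum in (8).* First,
$$\sum_{t\text{ early}}(B-|A_t|)\ge n-\eta n-\sum_t|A_t|.$$
Second, conditioning on $\mathcal F'$ gives
$$\mathbb E\sum_{t\text{ early}}\kappa(J_t)\ge\mathbb E\sum_{i\text{ unasked}}\kappa_i(1-\kappa_i)-\eta n\ge\mathbb E\sum_{i\text{ unasked}}\kappa_i-\kappa_0k-\eta n.$$
The last sum equals the number of ghosts that remain unasked.

When we add these estimates, the terms $|A_t|$ cancel and the two ghost counts sum to $\mathbb Ek'$. Substitute in (7) and sum over the epochs. With $R_{\rm tot}$ denoting the sum of the quantities $R$, this yields
$$R_{\rm tot}\le X+2Y+CEkx^{-3}, \tag{9}$$
where
$$X=\mathbb E\sum_{\text{messages }u}\sum_i\kappa_iq_u(i),\qquad Y=\mathbb E\sum_{\text{questions}}\kappa_i^2.$$
In both sums, $\kappa_i$ is evaluated just before the step.

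**Step 3: what remains for the ghosts.** Stop card $i$ just before it is asked, or after $\xi$ is published if it is never asked. Let $\kappa_i^*$ and $\Lambda_i^*$ be the stopped values. Define
$$U_i=\frac{\kappa_i^*}{p},\qquad Z_i=\prod_{u}\frac{\mathbf 1\{i\notin A_u\}}{1-q_u(i)},$$
where the product is over message steps before the stop.

Both variables are stopped martingales with mean one. We have $U_i=0$ whenever $Z_i=0$. Since $q_u(i)\le\beta\le1/2$ and $\Lambda_i^*\le1+\beta$, either $Z_i=0$ or
$$1\le e^{\Lambda_i^*}\le Z_i\le e^3.$$
Put $d_i=\mathbb E[U_i\ln(U_i/Z_i)]\ge0$ and $\bar d=N^{-1}\sum_id_i$.

Let $\mathsf h$ be the binary entropy. Expand $\mathsf H(K)$ along the history. Messages contribute $R_{\rm tot}$, the question about $i$ contributes $\mathsf h(\kappa_i^*)$, and $\xi$ contributes at most $\ln3$. Bounding the remaining entropy by subadditivity gives
$$\ln\binom Nk\le R_{\rm tot}+\ln3+\sum_i\mathbb E\,\mathsf h(\kappa_i^*).$$
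Use $\ln\binom Nk\ge N\mathsf h(p)-\ln(N+1)$, and apply Jensen's inequality to $(1-\kappa)\ln(1-\kappa)$. We obtain
$$R_{\rm tot}+\ln(3N+3)\ge p\sum_i\mathbb E[U_i\ln U_i]\ge k\bar d+\sum_i\mathbb E[\kappa_i^*\Lambda_i^*]=k\bar d+X. \tag{10}$$
The final equality holds because $\kappa_i$ is a martingale, and $\kappa_iq_u(i)=0$ at every message after $i$ is asked.

It remains to bound $Y$. Let $\chi_i=\mathbf 1\{\kappa_i^*>\kappa_0\}$, so that $\mathbb E\chi_i\le p/\kappa_0$. Young's inequality gives
$$4U_i\chi_i\le U_i\ln(U_i/Z_i)-U_i+Z_ie^{4\chi_i}.$$
Thus $4\mathbb E[U_i\chi_i]\le d_i+e^7p/\kappa_0$, and
$$Y\le\sum_i\mathbb E(\kappa_i^*)^2\le p\sum_i\big(\kappa_0+\mathbb E[U_i\chi_i]\big)\le k\bar d/4+Ckx^{-3}.$$
Combining this with (9) and (10), the term $X$ cancels and
$$\bar d\le CEx^{-3}. \tag{11}$$

**Step 4: bounding the bias.** Let $\bar\kappa_i$ be the value of $\kappa_i$ given the complete history. Put $g_i=a_i$ if $\xi\ge0$, and $g_i=1-a_i$ otherwise. Conditioning on the complete history gives
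$$\mathbb E[\xi\Delta]=\frac1n\mathbb E\Big[|\xi|\sum_i\Big(\frac{\bar\kappa_i}p-1\Big)g_i\Big]\le\frac1n\mathbb E\Big[|\xi|\sum_i\Big(1-\frac{\bar\kappa_i}p\Big)_+\Big],$$
since $\sum_i(\bar\kappa_i/p-1)=0$.

For an asked card, the last summand is at most $1\le\Lambda_i^*+\kappa_i^*/\kappa_0$. For an unasked card, it is at most $\mathbf 1\{Z_i=0\}+(Z_i-U_i)_+$.

Let $A$ be the sum of $|A_u|$ over all $T$ messages, and let $\Lambda$ be the final value of $\sum_i\Lambda_i$. At most $A$ cards have $Z_i=0$. The difference $A-\Lambda$ is a sum of $T$ martingale differences bounded by $B$, so $\mathbb E|A-\Lambda|\le B\sqrt T$. Pinsker's inequality gives $\mathbb E(Z_i-U_i)_+\le\sqrt{d_i/2}$. Consequently, by (11),
$$\mathbb E[\xi\Delta]\le\frac{2\mathbb E[|\xi|A]+B\sqrt T+k/\kappa_0+N\sqrt{\bar d/2}}{n}\le\frac{2\mathbb E[|\xi|A]}n+C\sqrt E\,x^{-3/2}.$$

Lemma B.1 gives $\mathbb EA\le(I+T)/\ln x$, which proves (5).

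For discrete messages, multiply the conditional exponential bounds of Lemma B.1 along the history. These bounds hold trivially at late steps. We get
$$\mathbb E\exp\big((A\ln x-L-2T)/4\big)\le(2/e)^{T/2}\le1.$$
Hence $\mathbb E(A\ln x-L-2T)_+\le4$, which proves the second assertion. □

## B Supporting theorems and lemmas

### B.1 Restoring spread after a message

**Lemma B.1.** *Let $J$ be the set of cards in a random ordered batch, and suppose that its law $\mu$ is $\beta$-spread. Let $y\sim Q(\cdot\mid\text{batch})$, let $\pi$ be a reference law, and let $x>1$. For each $y$, one can partition the possible values of $J$ and assign to each part a set $A$ contained in all its members, so that:*

1. *given $y$ and the part, $J\setminus A$ is $x\beta$-spread;*
2. *$\mathbb E|A|\ln x\le\mathbb E\,\mathrm{KL}(Q\|\pi)+1$;*
3. *for discrete $y$, $\mathbb E\exp\big((|A|\ln x+\ln\pi(y))/4\big)\le\sqrt2$.*

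*Proof.* Let $\mu_y$ be the posterior law of $J$, and start with $\mathcal X$ equal to its support. Choose an inclusion-maximal $A$ with
$$\mu_y(A\subseteq J\mid\mathcal X)\ge(x\beta)^{|A|}.$$
Such a set exists because the empty set qualifies. Remove the part $\mathcal P=\{J\in\mathcal X:A\subseteq J\}$ from $\mathcal X$, and repeat. Maximality gives the first claim.

Let $w$ be the value of $\mu_y(\mathcal X)$ when the realized part was chosen. Since $\mu(\mathcal P)\le\beta^{|A|}$,
$$|A|\ln x\le\ln\frac{\mu_y(\mathcal P)}{\mu(\mathcal P)}+\ln\frac1w .$$
Given $y$, we have $\Pr(w\le v)\le v$ for all $v\ge0$. Hence $\mathbb E\ln(1/w)\le1$ and $\mathbb Ew^{-1/2}\le2$.

By data processing, the first logarithm has mean at most $\mathsf I(J;y)\le\mathbb E\,\mathrm{KL}(Q\|\pi)$. This proves the second claim.

For discrete $y$, we have $\mu_y(\mathcal P)/\mu(\mathcal P)\le1/\Pr(y)$ and $\mathbb E\sqrt{\pi(y)/\Pr(y)}\le1$. The third claim follows from Cauchy–Schwarz. □

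### B.2 Information received by one batch

**Lemma B.2.** *In the setting of Section A.2, every batch satisfies*
$$\Xi_t\ge\mathbb E\sum_{u\ne t}\ln(1+q_u(J_t)).$$
*For an early batch, one may add to the right-hand side*
$$\mathbb E\big[B-|A_t|+\kappa(J_t)\big]-B\eta\ln(e/\eta)-C\big(x^{-31}+kx^{-4}\beta_t\big).$$

*Proof.* We use the Donsker–Varadhan inequality
$$\mathsf I(V;W)\ge\mathbb E\ln\Phi(V,W)-\ln\mathbb E\Phi(V',W), \tag{12}$$
where $\Phi\ge0$ and $V'$ is an independent copy of $V$.

For a fixed set $J$, the factor
$$\mathbf 1\{A_u\cap J=\emptyset\}\,(1+q_u(J))$$
has conditional mean $1-q_u(J)^2\le1$. The true batch $J_t$ is disjoint from $A_u$ for every $u\ne t$ in its epoch. Apply (12) conditionally to the two terms of $\Xi_t$, taking $\Phi$ to be the product of these factors before and after message $t$, respectively. This proves the first claim.

For an early batch we strengthen the second application. Condition on $\mathcal F_t^+$. The set $V=J_t\setminus A_t$ has size $b=B-|A_t|$, and its law $\nu$ is $\theta$-spread with $\theta=x\beta_t$.

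Let $M(J)$ be the product of the factors over the remaining steps of the epoch. Later disclosures and $K$ both avoid $A_t$, so $M(V)=M(J_t)$ and $\kappa(V)=\kappa(J_t)$. For a set $D$, define
$$\mu(D)=\sum_{J\supseteq D}\nu(J)M(J).$$

**Step 1: a second moment.** Fix $b$-sets $J$ and $J'$. Let $q^{\cap}$ be the conditional probability that $A_u$ meets both. The product of their factors at step $u$ has conditional mean
$$(1+q_u(J))(1+q_u(J'))\big(1-q_u(J)-q_u(J')+q^{\cap}\big)\le1+4q^{\cap}.$$
At a question, $q^{\cap}\le\sum_{i\in J\cap J'}q_u(i)$. At a message, the same bound holds with $B^2\beta^2$ added.

Put $\omega_i=\exp(4\sum_uq_u(i))$, summing over the remaining steps of the epoch. Iterating the conditional bounds gives
$$\mathbb E\Big[M(J)M(J')\prod_{i\in J\cap J'}\omega_i^{-1}\Big]\le e^{4mB^2\beta^2}\le2 .$$

Each card is asked at most once, so $\omega_i\le\omega:=e^8\eta^{-4}$. If $i$ is unasked at the end of the epoch, then $\Lambda_i\le1$ and $\omega_i\le e^4$.

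For $D\subseteq J$, the spread of $\nu$ gives
$$\sum_{J'\supseteq D}\nu(J')\,\omega^{|J\cap J'|-|D|}\le\theta^{|D|}(1+\omega\theta)^B\le2\theta^{|D|},$$
because $\omega\theta B\le e^8x^{98}/n$. Summing over $J$ and its subsets $D$ yields
$$\mathbb E\sum_{|D|=d}\mu(D)^2\le4(\omega\theta B)^d,\qquad\mathbb E\sum_{\substack{|D|=2\\D\text{ unasked}}}\mu(D)^2\le4(e^4\theta B)^2. \tag{13}$$

**Step 2: the test function.** Let $s$ be the mark of batch $t$. If $s<\eta$, put $\Psi(J)=1$. Otherwise put $\Psi(J)=s^{-b}$ when $J$ avoids all batches with marks above $s$, and $\Psi(J)=0$ when it does not. Use
$$\Phi(J)=M(J)\,\mathbf 1\{J\cap K=\emptyset\}\,e^{\kappa(J)}\,\Psi(J),$$
which is determined by $(J,\mathcal F',K,O_t)$. Since $\int_\eta^1\ln(1/s)\,ds=1-\eta\ln(e/\eta)$,
$$\mathbb E\ln\Phi(V)\ge\mathbb E\ln M(V)+\mathbb E\kappa(V)+b-B\eta\ln(e/\eta).$$
By (12), it suffices to prove
$$\mathbb E\Phi(V')\le1+C(x^{-31}+kx^{-4}\beta_t). \tag{14}$$

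**Step 3: averaging over the marks.** Let $\mathcal D$ be the random family of nonempty subsets of $[N]\setminus K$ that meet no batch other than $J_t$ in exactly one card.

Suppose that a $b$-set $J$ avoids $K$ and meets $c$ batches other than $J_t$. For $s\ge\eta$, averaging $\Psi(J)$ over the other marks gives $s^{c-b}$.

Let $D$ consist of the cards of $J$ that lie in $J_t$ or share a batch with another card of $J$. Then $b-c\le|D|$, and $D$ is empty or belongs to $\mathcal D$. For every $s$, the average of $\Psi(J)$ is therefore at most
$$1+\sum_{D\in\mathcal D,\ D\subseteq J}\eta^{-|D|}.$$
Also $\kappa(J)\le B\kappa_0\le1$. Hence
$$\mathbb E\Phi(V')\le\mathbb E\big[M(V')\mathbf 1\{V'\cap K=\emptyset\}e^{\kappa(V')}\big]+e\,\mathbb E\sum_{D\in\mathcal D}\eta^{-|D|}\mu(D). \tag{15}$$

**Step 4: the two terms in (15).** For a pair $D$ of unasked cards, put $\kappa_D=\Pr(D\subseteq K\mid\mathcal F')$. Bonferroni's inequality gives
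$$\Pr(J\cap K=\emptyset\mid\mathcal F')\le1-\kappa(J)+\sum_{D\subseteq J}\kappa_D.$$
We have $(1-v)e^v\le1$, $\mathbb EM(J)\le1$ and $\sum_D\kappa_D^2\le\kappa_0k^2$. By Cauchy–Schwarz and (13), the first term of (15) is at most
$$1+e\,\mathbb E\sum_D\mu(D)\kappa_D\le1+C\theta B\sqrt{\kappa_0}\,k\le1+Ckx^{-4}\beta_t .$$

For the second term, put $v=(nB)^{-1/2}$, so that $Bv\le1$. Counting batch by batch,
$$\sum_{D\in\mathcal D}v^{|D|}\le(1+v)^B(1+B^2v^2)^m\le e^2.$$
Thus $\mathcal D$ always contains at most $e^2(nB)^{d/2}$ sets of size $d$. By Cauchy–Schwarz and (13), the second term is at most $2e^2\sum_{d\ge1}\rho^d$, where
$$\rho^2=\eta^{-2}\omega\theta B\sqrt{nB}\le e^8\eta^{-7}xB^{5/2}n^{-1/2}\le e^8x^{-63}.$$
The series is at most $Cx^{-31}$. This proves (14). □

### B.3 A scalar inequality

**Lemma B.3.** *Let $0<\gamma\le\lambda<1$, $\alpha=\gamma/\lambda$ and $\phi(u)=u\ln u-u+1$. For $0\le u\le1+1/\gamma$, the function*
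$$f(u)=(1-\gamma(u-1))(1+\lambda(u-1))^\alpha$$
*takes values in $[0,1]$ and satisfies*
$$1-f(u)\le\gamma(1+\alpha)(1+1/\alpha)^\alpha\,\frac{\phi(u)}{\ln(1/\lambda)} .$$

*Proof.* Put $w(u)=\lambda(u-1)/(1+\lambda(u-1))$. Then $f(1)=1$ and
$$f'(u)=-\gamma(1+\alpha)(1+\lambda(u-1))^\alpha\, w(u).$$
So the nonnegative function $f$ is maximized at 1. The factor $(1+\lambda(u-1))^\alpha$ is at most $(1+1/\alpha)^\alpha$.

Since $\phi'(u)=\ln u$, it remains to show that $|w(u)|\le|\ln u|/\ln(1/\lambda)$ and to integrate from 1. For $u\ge1/\lambda$, this follows from $w<1$.

For smaller $u$, compare the concave function $\ln u/\ln(1/\lambda)$ with the line through its values at $1$ and $1/\lambda$. On $[1,1/\lambda]$,
$$\frac{\ln u}{\ln(1/\lambda)}\ge\frac{\lambda(u-1)}{1-\lambda}\ge w(u)\ge0.$$
On $(0,1]$, all three inequalities reverse. □
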